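# Minimax estimation after selection via maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panigrahi and Taylor showed that the selective maximum likelihood estimate (MLE) after a randomized query can be approximated by solving a convex problem with a barrier penalty. They proved that the result is consistent in fixed dimension. In this paper, we strengthen consistency to exact, finite-sample minimaxity for Gaussian data. For every dimension, parameter value and convex selection region without lines, we show that: (i) the exact selective MLE has smaller risk than data splitting, and (ii) so does the approximate MLE, provided the barrier is the entropic one. Each statement uses an explicit quadratic loss. For the LASSO on a randomized response, both losses are prediction error, the entropic barrier is the logarithmic barrier, and both estimates are minimax. No other smooth separable barrier with positive curvature is minimax for all designs. For the original barrier we obtain the root-$n$ rate, uniformly in the parameter. The main tool is a sharp inequality for Gaussian tilts of log-concave densities.

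## 1 Introduction

Effects that are reported because they looked large tend to be overestimated. Maximizing the likelihood conditional on selection is a natural correction, but that likelihood involves a multivariate Gaussian probability with no closed form. Panigrahi and Taylor (2023), abbreviated below as PT, replace this probability by the value of a convex problem. They call the resulting maximizer the approximate selective MLE.

Data splitting is simpler still, and its risk is known exactly. One would like to know that maximum likelihood never does worse. This is not automatic, since the MLE is biased, the selection event may be very rare, and the approximation introduces an error for each selected variable. We show that the guarantee holds, and that it singles out one barrier penalty.

**An informal overview of the result.** Let $\mathbf y\in\mathbb R^n$ be Gaussian with known covariance $\sigma^2I_n$, and let $X\in\mathbb R^{n\times p}$ be fixed. Draw $\zeta\sim N(0,\sigma^2\kappa^{-1}I_n)$ independently, and run the LASSO with penalty $\lambda$ on $\mathbf y+\zeta$. This spends a fraction $\kappa/(1+\kappa)$ of the information on selection. Suppose the query returns a nonempty set $\mathrm E$ with signs $z$. Let $Y$ be the least squares coefficient of $\mathbf y$ on $X_{\mathrm E}$, and let $\beta$ be that of $\mathbb E\,\mathbf y$. Compute

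$$
o^*=\operatorname*{argmin}_{o>0}\ \frac{\kappa}{\sigma^2}\Big\{\tfrac12\|\mathbf y-X_{\mathrm E}\operatorname{diag}(z)o\|_2^2+\lambda\sum_j o_j\Big\}-\sum_j\log o_j,
$$

$$
\widehat\beta^{\rm ent}=Y-\sigma^2(X_{\mathrm E}^\top X_{\mathrm E})^{-1}\,(z_j/o_j^*)_{j\in\mathrm E}. \tag{1}
$$

This is the estimate of PT, with $-\log o_j$ in place of the barrier $\log(1+1/o_j)$ used in their experiments. We prove that, for every design in general position and every mean vector,

$$
\mathbb E\big[\|X_{\mathrm E}(\widehat\beta^{\rm ent}-\beta)\|_2^2\ \big|\ \mathrm E,z\big]<(1+\kappa)\,\sigma^2|\mathrm E|. \tag{2}
$$

The right side is the risk of the splitting estimate, which here means least squares on the independent response $\mathbf y-\kappa\zeta$. It is also the minimax risk. When the selected signals are strong, the left side tends to $\sigma^2|\mathrm E|$, the risk of least squares without selection.

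**Comparison with known guarantees.** Theorem 3 of PT bounds the mean squared error by an expectation that still contains the unknown error of their approximation. Their Theorem 8 deduces consistency, for fixed dimension, along specified parameter sequences and under a condition on selection probabilities. The related guarantees of Panigrahi and Taylor (2018), Panigrahi, Taylor and Weinstein (2021) and Panigrahi, MacDonald and Kessler (2023) are also asymptotic. We know of no earlier explicit finite-sample risk bound for the approximate MLE, and of no minimaxity result for either MLE. Table 1 summarizes what we prove for the query above.

*Table 1: Supremum of the conditional prediction risk, divided by $\sigma^2|\mathrm E|$, over designs and parameters.*

| Estimate | Computation | Worst-case risk |
|---|---|---|
| Any estimate | | at least $1+\kappa$ |
| Splitting | closed form | $1+\kappa$, at every parameter |
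| Approximate MLE, barrier of PT | convex problem | between $1+2\kappa$ and $1+3\kappa$ |
| Exact selective MLE | Gaussian integrals | $1+\kappa$, never attained |
| Approximate MLE (1) | convex problem | $1+\kappa$, never attained |

**Other related work.** Randomized responses were studied by Tian and Taylor (2018), and the Gaussian form of splitting by Rasines and Young (2023) and Leiner et al. (2025). The classical improvement on a splitting estimate is Rao–Blackwellization (Cohen and Sackrowitz, 1989; see also Fithian, Sun and Taylor, 2014). It yields a different estimate, which here requires the mean of a truncated multivariate Gaussian. Liu (2023) computes the exact selective MLE by numerical integration.

Kivaranovic and Leeb (2024) and Panigrahi, Fry and Taylor (2024) show that conditional intervals for a scalar are shorter than those from splitting. Masihuddin and Misra (2022) prove minimaxity of the unadjusted mean in a two-arm design, for a risk that averages over selection. Hartigan (2004) gives a risk improvement valid for all convex sets in a different problem, where the set constrains the parameter.

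Section 2 treats a univariate example. Section 3 states the main results, and Section 4 applies them to multiple queries. Section 5 examines the roles of the barrier and the loss. Section 6 is a discussion, and the Appendix contains the proofs.

## 2 Risk of the MLE: A First Example

### 2.1 The file drawer model

Let $Y\sim N(\beta,1)$ and $\omega\sim N(0,\eta^2)$ be independent, and suppose that $\beta$ is estimated only when $O=Y+\omega-\tau>0$. The splitting estimate $Y-\omega/\eta^2$ is independent of $O$, so its conditional mean squared error is $1+\eta^{-2}$. With the barrier $-\log o$, the approximate MLE is

$$
\widehat\beta^{\rm ent}=Y-\frac{2}{Y-\tau+\sqrt{(Y-\tau)^2+4\eta^2}} .
$$

Write $\widehat\beta^{\rm mle}$ for the maximizer of the exact conditional likelihood.

### 2.2 Risk of the selective MLE

**Proposition 2.1.** *Given $O>0$, both $\widehat\beta^{\rm ent}$ and $\widehat\beta^{\rm mle}$ have mean squared error less than $1+\eta^{-2}$ at every $\beta$. No estimate has worst-case conditional mean squared error less than $1+\eta^{-2}$.*

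This is the case $d=k=1$ of Theorems 1 and 2 below. For comparison, Proposition 2.1 of PT bounds the error of $\widehat\beta^{\rm mle}$ by $(1+\eta^{-2})^2\operatorname{Var}(Y\mid O>0)$. That bound is always at least $1+\eta^{-2}$, and it tends to $(1+\eta^{-2})^2$ as $\beta\to\infty$. At $\eta^2=0.04$, these two values are $26$ and $676$.

## 3 Minimax Estimation Post Convex Queries

### 3.1 Framework

We use the conditional model of PT (Section 3 and the proof of their Theorem 1). Write $\|x\|_A^2=x^\top Ax$. After selection, the target statistic $Y\in\mathbb R^d$ and the optimization variables $O\in\mathbb R^k$ have density

$$
p_\beta(y,o)\propto\exp\Big\{-\tfrac12\|y-\beta\|^2_{\Sigma^{-1}}-\tfrac12\|Py+Qo+r\|^2_{\Omega^{-1}}\Big\}\,1_K(o),\qquad\beta\in\mathbb R^d. \tag{3}
$$

Here $\Sigma$ and $\Omega$ are the positive definite covariances of the statistic and the randomization. The affine map $Py+Qo+r$ comes from the stationarity condition of the query, and $Q$ has rank $k$. The region $K$ is any nonempty open convex set that contains no line. Everything except $\beta$ is known.

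Define

$$
G=Q^\top\Omega^{-1}Q,\qquad N=\Sigma P^\top\Omega^{-1}Q,\qquad V=\Sigma+\Sigma P^\top\Omega^{-1}P\Sigma,\qquad \Delta=NG^{-1}N^\top,
$$

$$
c(y)=-Q^\top\Omega^{-1}(Py+r),\qquad T(y,o)=y+\Sigma P^\top\Omega^{-1}(Py+Qo+r).
$$

Since $\Omega^{-1/2}QG^{-1}Q^\top\Omega^{-1/2}$ is a projection, $0\preceq\Delta\preceq V-\Sigma$. The splitting estimate is $\widetilde\beta=T(Y,O)$. For a loss matrix $L\succeq0$, the risk of an estimate $\delta$ under (3) is

$$
\mathcal R_L(\delta,\beta)=\mathbb E_\beta\|\delta-\beta\|_L^2 .
$$

### 3.2 Barriers and a risk identity

A *barrier* is a convex $C^2$ function $B$ on $K$ that tends to infinity at every boundary point. It defines

$$
o^*(y)=\operatorname*{argmin}_{o\in K}\ \tfrac12o^\top Go-c(y)^\top o+B(o),\qquad \widehat\beta_B=T(Y,o^*(Y)). \tag{4}
$$

Put

$$
\xi=O-o^*(Y),\qquad D=\{G+\nabla^2B(o^*(Y))\}^{-1}.
$$

After collecting terms, (4) is the estimating equation in Theorem 2 of PT, and $V-NDN^\top$ is the inverse of the information matrix in their Theorem 4. The next identity follows from the integration by parts of Stein (1981).

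**Proposition 3.1.** *Under (3), $\widetilde\beta\sim N(\beta,V)$ and $\widetilde\beta$ is independent of $O$. For every barrier,*

$$
\mathcal R_L(\widehat\beta_B,\beta)=\operatorname{tr}(LV)+\mathbb E_\beta\operatorname{tr}\{N^\top LN(\xi\xi^\top-2D)\}. \tag{5}
$$

Two barriers are of special interest. For $H=G$ and for $H=H_0:=N^\top V^{-1}N$, let

$$
\Psi_H(\theta)=\log\int_K e^{\theta^\top o-\frac12o^\top(G-H)o}\,do,\qquad B_H(o)=\Psi_H^*(o)-\tfrac12o^\top(G-H)o,
$$

where $\Psi_H^*$ is the convex conjugate. The function $B_G$ is the entropic barrier of Bubeck and Eldan (2019). We write $\widehat\beta^{\rm ent}$ for the estimate (4) with this barrier.

**Proposition 3.2.** *Both $B_G$ and $B_{H_0}$ are barriers. Moreover:*

1. *If $K=\{o:Uo<v\}$ with $U$ square and invertible, then $B_G(o)=-\sum_j\log(v-Uo)_j$ up to a constant.*
2. *The estimate (4) with barrier $B_{H_0}$ is the unique maximizer $\widehat\beta^{\rm mle}$ of the exact likelihood.*

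Part 1 covers all the queries treated by PT (Appendix B).

To beat splitting, we must show that the last term in (5) is negative. The following inequality does this for each value of $Y$.

**Proposition 3.3.** *Let $f$ be a log-concave density on $\mathbb R^k$ with mean zero and covariance $\Gamma$. Let $H\succeq0$ be nonzero, and let $Z$ have density proportional to $e^{-x^\top Hx/2}f(x)$. Then*

$$
\mathbb E\,Z^\top HZ<2\operatorname{tr}\{H(H+\Gamma^{-1})^{-1}\}. \tag{6}
$$

The constant $2$ is the one required by (5), and it cannot be lowered. To see this, let $H=I$ and let $f$ be uniform on the ball of radius $\sqrt{k+2}$. Then $\Gamma=I$, the right side is $k$, and the left side is $(1-o(1))k$.

### 3.3 Main results

**Theorem 1.** *The following hold at every $\beta\in\mathbb R^d$.*

1. *For every $L\succeq0$,*
$$
\mathcal R_L(\widehat\beta^{\rm ent},\beta)\le\operatorname{tr}(LV)+2\{k\,\lambda_{\max}(L\Delta)-\operatorname{tr}(L\Delta)\}. \tag{7}
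$$
*If $N^\top LN$ is a positive multiple of $G$, the term in braces vanishes and*
$$
\mathcal R_L(\widehat\beta^{\rm ent},\beta)<\operatorname{tr}(LV).
$$
2. *If $N\ne0$ and $L=V^{-1}$, then*
$$
\mathcal R_L(\widehat\beta^{\rm mle},\beta)<\operatorname{tr}(LV)=d.
$$

None of these bounds involves $\beta$, the shape of $K$, or the probability of selection. The next result shows that $\operatorname{tr}(LV)$ is the best possible uniform bound.

**Theorem 2.** *Suppose that, for some $u\in\mathbb R^d$, the function $o\mapsto u^\top No$ has a unique minimizer on the closure of $K$. This holds whenever $N$ has rank $k$. Then every estimate $\delta(Y,O)$, randomized or not, satisfies*

$$
\sup_\beta\mathcal R_L(\delta,\beta)\ge\operatorname{tr}(LV)\qquad\text{for all }L\succeq0.
$$

*Hence $\widehat\beta^{\rm mle}$ is minimax for $L=V^{-1}$, and $\widehat\beta^{\rm ent}$ is minimax whenever $N^\top LN$ is a positive multiple of $G$.*

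If $N$ is square and invertible, the last condition holds for $L=\Delta^{-1}$.

We next give a bound for other barriers, including that of PT, together with a tail estimate.

**Theorem 3.** *Let $B$ be a barrier, $L\succeq0$ and $\beta\in\mathbb R^d$.*

1. *If $\nabla B(o)^\top(o'-o)\le\nu$ for all $o,o'\in K$, then*
$$
\mathcal R_L(\widehat\beta_B,\beta)\le\operatorname{tr}(LV)+(k+\nu)\lambda_{\max}(L\Delta).
$$
*For the barrier $\sum_{j=1}^m\log\{1+1/(v-Uo)_j\}$ of PT, one may take $\nu=m$.*
2. *Let $\Lambda=\lambda_{\max}(LV)\,\lambda_{\max}(\Sigma^{-1}V)$. For every $q\in(0,1)$,*
$$
\mathbb P_\beta\Big[\|\widehat\beta_B-\beta\|_L>\mathcal R_L(\widehat\beta_B,\beta)^{1/2}+\sqrt{2\Lambda\log(1/q)}\Big]\le q .
$$

Substituting any of our risk bounds in part 2 gives a confidence ellipsoid with conditional coverage at least $1-q$.

**Corollary 3.4.** *For the query in the Introduction, let the columns of $X$ be in general position, with $n$ and $p$ arbitrary. Both $\widehat\beta^{\rm ent}$ and $\widehat\beta^{\rm mle}$ satisfy (2), and both are minimax for prediction loss given $(\mathrm E,z)$. As $\min_jz_j\beta_j\to\infty$, the risk of $\widehat\beta^{\rm ent}$ tends to $\sigma^2|\mathrm E|$.*

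Algorithm 1 collects the steps. Its optimization problem has the same size and form as that of PT.

> **Algorithm 1: Estimation post a convex query, for $K=\{Uo<v\}$ with $U$ invertible.**
>
> 1. Compute $G$, $V$, $\Delta$ and $c(Y)$.
> 2. Minimize $\frac12o^\top Go-c(Y)^\top o-\sum_j\log(v-Uo)_j$ to obtain $o^*$.
> 3. Report $\widehat\beta^{\rm ent}=T(Y,o^*)$.
> 4. With $\bar{\mathcal R}$ the right side of (7), report the region $\{\beta:\|\widehat\beta^{\rm ent}-\beta\|_L\le\bar{\mathcal R}^{1/2}+\sqrt{2\Lambda\log(1/q)}\}$.

## 4 Estimation Post Multiple Queries

Independently randomized queries also lead to (3), as in Section 4 of PT. The matrices $P$ are stacked, $Q$ and $\Omega$ are block diagonal, and $K$ is a product. The entropic barrier of a product is the sum of the entropic barriers of its factors, so (4) still separates across queries.

For a concrete statement, let $X$ have full column rank, and run the query in the Introduction $M$ times with independent noise. Let $\mathrm E$ be the union of the active sets $\mathrm E^{(l)}$, and let $\Pi_l$ be the projection onto the span of $X_{\mathrm E^{(l)}}$. Set $k=\sum_l|\mathrm E^{(l)}|$ and $\rho=\lambda_{\max}(\sum_l\Pi_l)\le M$. As in PT, condition on the subgradients and on the least squares residual.

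**Corollary 4.1.** *For $L=X_{\mathrm E}^\top X_{\mathrm E}$ and every $\beta$,*

$$
\mathcal R_L(\widehat\beta^{\rm mle},\beta)<(1+M\kappa)\sigma^2|\mathrm E|,\qquad
\mathcal R_L(\widehat\beta^{\rm ent},\beta)\le(1+M\kappa)\sigma^2|\mathrm E|+2\kappa\sigma^2k(\rho-1).
$$

*If no variable is selected with opposite signs by two queries, then $\widehat\beta^{\rm mle}$ is minimax.*

## 5 Worst-Case Examples

We return to the single query of the Introduction, with $\kappa,\sigma,\lambda$ fixed. Consider separable barriers $B(o)=\sum_jb(o_j)$, where $b$ is $C^2$ on $(0,\infty)$, $b''>0$ and $b(0+)=\infty$.

### 5.1 The choice of barrier

Let $C(b)$ be the supremum of the conditional prediction risk of $\widehat\beta_B$, divided by $\sigma^2|\mathrm E|$, over all designs, outcomes $(\mathrm E,z)$ and parameters.

**Theorem 4.** *We have*

$$
C(b)\ge1+\kappa+\kappa\sup_{t:\,b'(t)<0}\Big(1-\sqrt{-t\,b'(t)}\Big)^2 .
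$$

*Consequently, $C(b)=1+\kappa$ if and only if $b(t)=-\log t$ up to an additive constant. For $b(t)=\log(1+1/t)$, we have $1+2\kappa\le C(b)\le1+3\kappa$.*

In particular, multiplying the logarithmic barrier by a constant other than one destroys minimaxity for some designs.

### 5.2 The choice of loss

The error of a barrier approximation can accumulate in a single direction. The next example shows that the second term in (7) is sharp up to a factor of two. It also shows that the Wald intervals of PT have no coverage guarantee that is uniform over designs and dimensions. Panigrahi, Fry and Taylor (2024) observed milder undercoverage in simulations.

**Proposition 5.1.** *Let $p=k$, $(X^\top X)^{-1}=\kappa\sigma^{-2}(\mathbf 1\mathbf 1^\top+I/k)$ and $\beta=\lambda(X^\top X)^{-1}\mathbf 1$. As $k\to\infty$, the probability of selecting all variables with positive signs tends to $1/2$. Conditionally on this event:*

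1. *If $b'<0$ everywhere, then with probability tending to one, all $k$ Wald intervals of any fixed level miss their targets.*
2. *For $L=e_1e_1^\top$, the quantity $\operatorname{tr}(LV)$ is bounded, $\lambda_{\max}(L\Delta)\to\kappa^2$, and*
$$
\mathcal R_L(\widehat\beta^{\rm ent},\beta)\ge(1-o(1))\,k\,\lambda_{\max}(L\Delta).
$$

## 6 Discussion

We have shown that the convex approximation of PT can be used at no cost in worst-case prediction risk. Its appeal after the LASSO on a randomized response is twofold: (1) it improves on splitting at every parameter, and (2) it recovers the risk of least squares when the selected signals are strong.

The results assume Gaussian data with known covariance. Exact minimaxity holds for the losses specified in Theorem 2, and Proposition 5.1 shows that it does not extend to all quadratic losses for $\widehat\beta^{\rm ent}$. The ellipsoids from Theorem 3 are valid but conservative, and we do not claim that they are smaller than those from splitting. It remains open whether a comparably simple estimate is minimax after several overlapping queries.

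## Appendix A. Proofs

We use four known facts.

- **(F1)** Marginals of log-concave functions are log-concave. A density proportional to $e^{-x^\top Ax/2}$ times a log-concave function, with $A\succ0$, has covariance at most $A^{-1}$ (Brascamp and Lieb, 1976).
- **(F2)** Let $e^{-\varphi_0}$ and $e^{-\varphi_1}$ be densities. Suppose $\varphi_0$ is smooth with $\nabla^2\varphi_0\preceq a_0I$, and $\varphi_1-a_1\|x\|^2/2$ is convex, where $a_0,a_1>0$. The Brenier map from the first density to the second, which is the gradient of a convex function, is $\sqrt{a_0/a_1}$-Lipschitz (Caffarelli, 2000; see also Chewi and Pooladian, 2023).
- **(F3)** If $Z$ has density $e^{-\varphi}$ with $\nabla^2\varphi\succeq I$, there is a symmetric matrix $\Theta=\Theta(Z)$ with $0\preceq\Theta\preceq I$ such that
$$\mathbb E\,(Z-\mathbb EZ)^\top g(Z)=\mathbb E\operatorname{tr}\{\Theta\,\nabla g(Z)\}$$
for smooth test fields $g$ (Fathi, 2019, Corollary 2.4). Since $\Theta$ is bounded, the identity extends to Lipschitz $g$ by approximation.
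- **(F4)** In a minimal exponential family whose natural parameter space is open and nonempty, the mean map is a diffeomorphism onto the interior of the convex support (Barndorff-Nielsen, 1978, Chapter 9).

### Proof of Proposition 3.1

Direct differentiation gives

$$
\nabla_y\log p_\beta=-\Sigma^{-1}(T-\beta),\qquad \partial_yT=V\Sigma^{-1},\qquad \partial_oT=N. \tag{8}
$$

Hence $\log p_\beta+\frac12\|T-\beta\|_{V^{-1}}^2$ does not depend on $y$. The map $(y,o)\mapsto(T,o)$ is an affine bijection, so $\widetilde\beta\sim N(\beta,V)$ independently of $O$. It also follows that, for any fixed $y$, the density of $O$ is

$$
\pi_\beta(o)\propto\exp\Big\{c(y)^\top o-\tfrac12o^\top Go+\tfrac12\|T(y,o)-\beta\|^2_{V^{-1}}\Big\}1_K(o). \tag{9}
$$

The objective in (4) is strongly convex and blows up at the boundary. Its minimizer is therefore the unique solution of

$$
Go^*+\nabla B(o^*)=c(y). \tag{10}
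$$

By the inverse function theorem, $o^*$ is $C^1$, with $\partial_yo^*=-DN^\top\Sigma^{-1}$. This derivative is bounded because $0\prec D\preceq G^{-1}$.

Let $g=\widehat\beta_B-\widetilde\beta=-N\xi$. Integrating by parts in $y$ with (8),

$$
\mathbb E_\beta\,g(\widetilde\beta-\beta)^\top=\mathbb E_\beta[\partial_yg]\,\Sigma=-\mathbb E_\beta\,NDN^\top .
$$

Expanding $\|\widetilde\beta-\beta+g\|_L^2$ gives (5). ∎

### Proof of Proposition 3.2

Without truncation, (3) is a nondegenerate Gaussian density, and (9) shows that $G-H_0$ is the precision matrix of $O$. Thus $G-H_0\succ0$.

Let $H\in\{G,H_0\}$. The domain of $\Psi_H$ is nonempty because $K$ contains no line. It is open because integrable log-concave functions have exponential tails. By (F4), each $o\in K$ is the mean of exactly one density

$$
f_\theta(x)\propto e^{\theta^\top x-\frac12x^\top(G-H)x}1_K(x).
$$

Moreover $\nabla\Psi_H^*(o)=\theta$ and $\nabla^2\Psi_H^*(o)=\Gamma^{-1}$, where $\Gamma$ is the covariance of $f_\theta$. So $\nabla^2B_H=\Gamma^{-1}-(G-H)\succeq0$. This is immediate for $H=G$ and follows from (F1) for $H=H_0$.

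Let $o$ be a boundary point with outer normal $a$, and fix $\theta$ in the domain. Dominated convergence gives $\Psi_H(\theta+ta)-ta^\top o\to-\infty$ as $t\to\infty$. Hence $\Psi_H^*(o)=\infty$, and lower semicontinuity shows that $B_H$ is a barrier.

For the positive orthant, $\Psi_G(\theta)=-\sum_j\log(-\theta_j)$ and $\Psi_G^*(o)=-k-\sum_j\log o_j$. An affine change of variables gives part 1.

For $B=B_H$, equation (10) says that

$$
o^*\text{ is the mean of }f_\theta,\qquad\text{where }\theta=c(y)-Ho^*. \tag{11}
$$

Take $H=H_0$ and $\widehat\beta=T(y,o^*)$. Since $T(y,o)-\widehat\beta=N(o-o^*)$, formula (9) gives $\pi_{\widehat\beta}=f_\theta$. Thus $\mathbb E_{\widehat\beta}O=o^*$. As $T$ is affine,

$$
T(\mathbb E_{\widehat\beta}Y,o^*)=\mathbb E_{\widehat\beta}T(Y,O)=\widehat\beta=T(y,o^*).
$$

Therefore $\mathbb E_{\widehat\beta}Y=y$. This is the score equation of (3), whose log-likelihood is strictly concave in $\beta$. ∎

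### Proof of Proposition 3.3

We couple $Z$ to $f$ by optimal transport and integrate by parts, a technique of Cordero-Erausquin (2002). We then bound the covariance of the coupling partly through (F3) and partly through Cauchy–Schwarz, in proportions that depend on the direction.

*Step 1: Reductions.* Write $H=F^\top F$ with $F$ of full row rank. By (F1), the image of $f$ under $F$ is a centered log-concave density, with covariance $F\Gamma F^\top$. The law of $FZ$ is its tilt by $e^{-\|x\|^2/2}$. The right side of (6) equals $\sum_i2\gamma_i/(1+\gamma_i)$, where the $\gamma_i$ are the eigenvalues of $F\Gamma F^\top$. After a rotation, we may therefore assume $H=I$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$.

Let $t_i$ be the standard deviation of $Z_i$. In Steps 2–4 we prove that, for any $w_1,\dots,w_k\in[-1,1]$,

$$
\mathbb E\|Z\|^2\le\sum_i\Big\{\Big(1+w_i-\sqrt{1-w_i^2}\Big)t_i^2+(1-w_i)\sqrt{\Gamma_{ii}}\;t_i\Big\}. \tag{12}
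$$

That argument does not need $\Gamma$ to be diagonal.

For (12), we may assume that $f=e^{-\varphi}$ with $\varphi$ smooth and $\epsilon I\preceq\nabla^2\varphi\preceq(\epsilon+\epsilon^{-1})I$. Indeed, convolve $f$ with $N(0,\epsilon I)$, multiply by $e^{-\epsilon\|x\|^2/2}$, normalize and recenter. The resulting densities have this form, and they converge to $f$ weakly and in second moments as $\epsilon\to0$. The moments of $Z$ are ratios of integrals of bounded continuous functions, so both sides of (12) converge.

*Step 2: Transport.* The density of $Z$ is proportional to $e^{-\varphi(x)-\|x\|^2/2}$. Let $S$ be the Brenier map from this density to $f$, and set $Z'=S(Z)$. By (F2), both $S$ and $S^{-1}$ are Lipschitz. Almost surely, $J=\nabla S(Z)$ is symmetric and positive definite, and $\nabla S^{-1}(Z')=J^{-1}$. Integration by parts under each of the two densities gives

$$
\mathbb E\,\nabla\varphi(Z')^\top(Z'-Z)=k-\mathbb E\operatorname{tr}J^{-1},\qquad
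\mathbb E\,(\nabla\varphi(Z)+Z)^\top(Z'-Z)=\mathbb E\operatorname{tr}J-k .
$$

Subtract these identities. Since $\nabla\varphi$ is monotone,

$$
\mathbb E\|Z\|^2\le2k-\mathbb E\operatorname{tr}(J+J^{-1})+\mathbb E\,Z^\top Z'. \tag{13}
$$

*Step 3: The covariance term.* Let $\Theta$ be as in (F3), and put $W=\operatorname{diag}(w_i)$ and $A=W\Theta$. The field $g(x)=x_ie_i$ gives $\mathbb E\Theta_{ii}=t_i^2$. Since $\mathbb EZ'=0$, the field $g=WS$ gives

$$
\mathbb E\,Z^\top WZ'=\mathbb E\operatorname{tr}(\Theta WJ)=\mathbb E\operatorname{tr}(AJ).
$$

Also $\mathbb EZ_iZ_i'=\operatorname{Cov}(Z_i,Z_i')\le\sqrt{\Gamma_{ii}}\,t_i$. Hence

$$
\mathbb E\,Z^\top Z'\le\mathbb E\operatorname{tr}(AJ)+\sum_i(1-w_i)\sqrt{\Gamma_{ii}}\;t_i. \tag{14}
$$

*Step 4: A matrix inequality.* For any square matrix $C$, expanding $\|J^{-1/2}-CJ^{1/2}\|_{\rm F}^2\ge0$ gives

$$
2\operatorname{tr}C\le\operatorname{tr}J^{-1}+\operatorname{tr}(C^\top CJ).
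$$

The operator norm of $A$ is at most one, so we may take $C_1=I-A$ and $C_2=(I-A^\top A)^{1/2}$. These satisfy $C_1^\top C_1+C_2^\top C_2=2I-A-A^\top$. Averaging the two inequalities,

$$
\operatorname{tr}(J+J^{-1})-\operatorname{tr}(AJ)\ge k-\sum_iw_i\Theta_{ii}+\operatorname{tr}(I-\Theta W^2\Theta)^{1/2}. \tag{15}
$$

Let $h(s)=1-\sqrt{1-s}$, which is convex on $[0,1]$ with $h(0)=0$. A unit eigenvector $e$ of $\Theta W^2\Theta$ has eigenvalue $\sum_i(\Theta e)_i^2w_i^2$, and $\sum_i(\Theta e)_i^2\le1$. By Jensen's inequality, $h$ of this eigenvalue is at most $\sum_i(\Theta e)_i^2h(w_i^2)$. Summing over an orthonormal eigenbasis,

$$
k-\operatorname{tr}(I-\Theta W^2\Theta)^{1/2}\le\sum_i(\Theta^2)_{ii}\,h(w_i^2)\le\sum_i\Theta_{ii}\,h(w_i^2). \tag{16}
$$

Taking expectations in (15) and (16) and combining them with (13) and (14) proves (12).

*Step 5: Each $t_i$ is less than one.* Return to the original $f$. By (F1), $Z_i$ has density $e^{-s^2/2}f_i(s)$, where $f_i$ is log-concave. The function $f_i$ is integrable because $f$ is. By (F2), $Z_i$ has the law of $S_i(\epsilon_1)$, where $S_i$ is nondecreasing and $1$-Lipschitz and $\epsilon_1,\epsilon_2$ denote independent standard normal variables. So

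$$
t_i^2=\tfrac12\mathbb E\{S_i(\epsilon_1)-S_i(\epsilon_2)\}^2\le1 .
$$

Equality would force $S_i$ to be a translation. Then $\log f_i$ would be affine on $\mathbb R$, contradicting integrability.

*Step 6: The choice of $w_i$.* Drop the index $i$.

If $\gamma<1/4$, take $w=-3/5$. The summand in (12) is

$$
-\tfrac25t^2+\tfrac85\sqrt\gamma\,t\le\tfrac85\gamma<\frac{2\gamma}{1+\gamma}.
$$

If $\gamma\ge1/4$, take $w=(\gamma-1)/(\gamma+1)$. The summand is

$$
\psi(t)=\frac{2}{1+\gamma}\big\{(\gamma-\sqrt\gamma)t^2+\sqrt\gamma\,t\big\}.
$$

Its derivative is affine, with $\psi'(0)>0$ and $\psi'(1)=2(2\gamma-\sqrt\gamma)/(1+\gamma)\ge0$. So $\psi$ is strictly increasing on $[0,1]$, and $\psi(t)<\psi(1)=2\gamma/(1+\gamma)$.

Summing over $i$ proves (6). ∎

### Proof of Theorem 1

Let $B=B_H$ with $H\in\{G,H_0\}$ nonzero, and fix $y$. Let $\theta$ be as in (11), and let $\Gamma$ be the covariance of $f_\theta$. The conditional density of $O$ given $Y=y$ is proportional to

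$$
e^{c(y)^\top o-\frac12o^\top Go}1_K(o)\ \propto\ f_\theta(o)\,e^{-\frac12\|o-o^*\|_H^2}.
$$

The density $f_\theta$ is log-concave with mean $o^*$, and $D^{-1}=G+\nabla^2B_H(o^*)=H+\Gamma^{-1}$. Proposition 3.3 therefore gives

$$
\mathbb E[\xi^\top H\xi\mid Y]<2\operatorname{tr}(HD). \tag{17}
$$

For part 2, we have $N^\top LN=H_0$. The claim follows from (5), (17) and Proposition 3.2. The strict inequality in part 1 follows in the same way, with $H=G$.

For general $L$, put $a=\lambda_{\max}(L\Delta)=\lambda_{\max}(G^{-1}N^\top LN)$ and $C=aG-N^\top LN\succeq0$. Then

$$
\operatorname{tr}\{N^\top LN(\xi\xi^\top-2D)\}=a\{\xi^\top G\xi-2\operatorname{tr}(GD)\}-\xi^\top C\xi+2\operatorname{tr}(CD).
$$

The first two terms have nonpositive expectation. The last is at most $2\operatorname{tr}(CG^{-1})=2\{ka-\operatorname{tr}(L\Delta)\}$. With (5), this proves (7). ∎

### Proof of Theorem 2

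A nonempty closed convex set without lines has an exposed point (Rockafellar, 1970, Corollary 18.5.3 and Theorem 18.6). If $N$ has rank $k$, every linear functional on $\mathbb R^k$ has the form $u^\top No$, so the hypothesis holds.

Let $o_0$ be the unique minimizer, and consider parameters $\beta=tVu+h$. By (9),

$$
\pi_{tVu+h}(o)\ \propto\ e^{-tu^\top No}\,\pi_h(o)\ \propto\ e^{-h^\top V^{-1}No}\,\pi_{tVu}(o).
$$

On $\overline K$ minus any open ball around $o_0$, the function $u^\top N(o-o_0)$ is bounded below by a positive number. This follows from compactness on the bounding sphere and convexity beyond it. Also, $\pi_h$ charges every neighborhood of $o_0$. So for each $h$, the law $\pi_{tVu+h}$ concentrates at $o_0$ as $t\to\infty$. The factor $e^{-h^\top V^{-1}No}$ is continuous and positive at $o_0$. Restricting both laws to a small ball around $o_0$ therefore shows that

$$
\|\pi_{tVu+h}-\pi_{tVu}\|_{\rm TV}\to0. \tag{18}
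$$

Observing $(Y,O)$ is equivalent to observing $(\widetilde\beta-tVu,O)$, whose law is $N(h,V)\otimes\pi_{tVu+h}$. Give $h$ the prior $N(0,sV)$, and truncate the loss at a level $a$. By (18) and dominated convergence, replacing $\pi_{tVu+h}$ with $\pi_{tVu}$ changes the Bayes risk by $o(1)$ as $t\to\infty$, uniformly over estimates.

After this replacement $O$ carries no information, and the posterior of $h$ is Gaussian with covariance $V_s=sV/(1+s)$. A centered Gaussian gives a symmetric convex set at least as much mass as any translate of that set (Anderson, 1955). Thus

$$
\sup_\beta\mathcal R_L(\delta,\beta)\ge\mathbb E\min\{\|\epsilon\|_L^2,a\},\qquad\epsilon\sim N(0,V_s).
$$

Let $a\to\infty$ and then $s\to\infty$. The minimaxity statements follow from Theorem 1. ∎

### Proof of Theorem 3

*Part 1.* By (10), the conditional density of $\xi$ given $Y$ is proportional to

$$
f(x)=\exp\{\nabla B(o^*)^\top x-\tfrac12x^\top Gx\}\quad\text{on }K'=K-o^*.
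$$

The set $K'$ is convex and contains zero. So $\int_{tK'}f=t^k\int_{K'}f(tx)\,dx$ is nondecreasing in $t>0$. Differentiating at $t=1$ gives

$$
\mathbb E[\xi^\top G\xi\mid Y]\le k+\mathbb E[\nabla B(o^*)^\top\xi\mid Y]\le k+\nu .
$$

Now use $N^\top LN\preceq\lambda_{\max}(L\Delta)G$ in (5), and discard the term in $D$.

For the barrier of PT, put $s=v-Uo$ and $s'=v-Uo'$. Both vectors are positive, so

$$
\nabla B(o)^\top(o'-o)=\sum_{j=1}^m\frac{s_j-s_j'}{s_j(1+s_j)}\le m .
$$

*Part 2.* By (F1), the density of $\Sigma^{-1/2}Y$ is the standard Gaussian density times a log-concave function. By (F2), this vector has the law of a $1$-Lipschitz image of a standard Gaussian.

Let $\widehat V=V-NDN^\top$, so that $\Sigma\preceq\widehat V\preceq V$. As a function of $\Sigma^{-1/2}Y$, the vector $L^{1/2}\widehat\beta_B$ has Jacobian $L^{1/2}\widehat V\Sigma^{-1/2}$. Its operator norm is at most

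$$
\|L^{1/2}\widehat V^{1/2}\|\,\|\widehat V^{1/2}\Sigma^{-1/2}\|\le\sqrt\Lambda .
$$

Apply Gaussian concentration to $\|\widehat\beta_B-\beta\|_L$, whose mean is at most $\mathcal R_L(\widehat\beta_B,\beta)^{1/2}$. ∎

### Proof of Corollary 3.4

Let $L=X_{\mathrm E}^\top X_{\mathrm E}$ and $k=|\mathrm E|$. By Example B.1, $N$ is invertible, $N^\top LN=\kappa\sigma^2G$ and $L=(1+\kappa)\sigma^2V^{-1}$. Theorems 1 and 2 give (2) and minimaxity. For any barrier, (5) becomes

$$
\sigma^{-2}\mathcal R_L(\widehat\beta_B,\beta)=(1+\kappa)k+\kappa\,\mathbb E_\beta\{\xi^\top G\xi-2\operatorname{tr}(GD)\}. \tag{19}
$$

Now take the logarithmic barrier and put $x=G^{-1}c(Y)$. As $\min_jz_j\beta_j\to\infty$, the event $O>0$ has probability tending to one before truncation. So $\min_jx_j\to\infty$ in probability under (3). By (10) and monotonicity of $\nabla B$,

$$
\|o^*-x\|_G\le\|\nabla B(x)\|_{G^{-1}}\to0 .
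$$

Given $Y$, the vector $O$ is $N(x,G^{-1})$ truncated to the orthant. Hence $\mathbb E[\xi^\top G\xi\mid Y]\to k$ and $\operatorname{tr}(GD)\to k$ in probability. Both are bounded by $2k$, using (17) and $D\preceq G^{-1}$. So the right side of (19) tends to $k$. ∎

### Proof of Corollary 4.1

For query $l$,

$$
P^{(l)}=-X^\top X_{\mathrm E},\qquad Q^{(l)}=X^\top X_{\mathrm E^{(l)}}\operatorname{diag}(z^{(l)}),\qquad \Omega^{(l)}=\sigma^2\kappa^{-1}X^\top X .
$$

With $\Sigma=\sigma^2(X_{\mathrm E}^\top X_{\mathrm E})^{-1}$, we get $V=(1+M\kappa)\Sigma$ and $X_{\mathrm E}\Delta X_{\mathrm E}^\top=\kappa\sigma^2\sum_l\Pi_l$. Thus $\operatorname{tr}(L\Delta)=\kappa\sigma^2k$ and $\lambda_{\max}(L\Delta)=\kappa\sigma^2\rho$, and Theorem 1 gives both bounds.

The columns of $N$ are $-\kappa z_j^{(l)}e_j$. If the signs agree, let $u$ be minus the common sign vector. Then $u^\top No=\kappa\mathbf 1^\top o$, which is uniquely minimized at the origin of the closed orthant. Theorem 2 applies. ∎

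### Proof of Theorem 4

Fix $t$ with $b'(t)<0$. Put $g=-b'(t)/t$, $s=g^{-1/2}$ and $\alpha=\kappa/(1+\kappa)$. Take $p=k$ and $z=\mathbf 1$, and choose the design so that

$$
G=\kappa\sigma^{-2}X^\top X=g\,\mathbf 1\mathbf 1^\top/k+\epsilon I .
$$

Let $\beta=\lambda(X^\top X)^{-1}\mathbf 1-\kappa s\mathbf 1$. Before truncation, $x=G^{-1}c(Y)$ has law $N(-\kappa s\mathbf 1,\kappa G^{-1})$, and $O\mid x\sim N(x,G^{-1})$. So under (3),

$$
\pi_\beta(o)\propto\exp\Big\{-\frac{\|o+\kappa s\mathbf 1\|_G^2}{2(1+\kappa)}\Big\}1_{\{o>0\}},\qquad c(Y)\mid O\sim N\big(\alpha G(O-s\mathbf 1),\alpha G\big).
$$

First let $\epsilon\to0$ with $k$ fixed. The density remains integrable on the orthant at $\epsilon=0$, so $(O,c(Y))$ converges in law to a pair $(O,\gamma\mathbf 1)$. In the limit, $\bar O=\mathbf 1^\top O/k$ has density proportional to

$$
u^{k-1}\exp\Big\{-\frac{kg(u+\kappa s)^2}{2(1+\kappa)}\Big\},\qquad u>0,
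$$

and $\gamma\mid O\sim N(\alpha g(\bar O-s),\alpha g/k)$.

Let $\chi(\gamma)$ be the unique solution of $g\chi+b'(\chi)=\gamma$. It is continuous, and $\chi(0)=t$. Since $b''>0$, the implicit function theorem applied to (10) shows that $o^*\to\chi(\gamma)\mathbf 1$ whenever $(\epsilon,c)\to(0,\gamma\mathbf 1)$. Then $\operatorname{tr}(GD)$, which is bounded by $k$, tends to $g/\{g+b''(\chi(\gamma))\}\le1$. By bounded convergence and Fatou's lemma,

$$
\liminf_{\epsilon\to0}\ \frac1k\,\mathbb E\{\xi^\top G\xi-2\operatorname{tr}(GD)\}\ge g\,\mathbb E\{\bar O-\chi(\gamma)\}^2-\frac2k .
$$

Next let $k\to\infty$. The strictly concave function $\log u-g(u+\kappa s)^2/\{2(1+\kappa)\}$ is maximized at $u=s$. Hence $\bar O\to s$ and $\gamma\to0$ in probability. The lower limit of the right side is therefore at least

$$
g(s-t)^2=\big(1-\sqrt{-t\,b'(t)}\big)^2 .
$$

With (19), this proves the bound on $C(b)$.

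If $C(b)=1+\kappa$, then $b'(t)=-1/t$ on the set where $b'<0$. That set is a nonempty interval $(0,t_0)$, and continuity of $b'$ forces $t_0=\infty$. The converse is Corollary 3.4.

For $b(t)=\log(1+1/t)$, we have $-tb'(t)=1/(1+t)\to0$ as $t\to\infty$, so $C(b)\ge1+2\kappa$. Theorem 3 with $\nu=k$ and $\lambda_{\max}(L\Delta)=\kappa\sigma^2$ gives $C(b)\le1+3\kappa$. ∎

### Proof of Proposition 5.1

Here $G^{-1}=\mathbf 1\mathbf 1^\top+I/k$ and $x=G^{-1}c(Y)=Y-\beta$. Before truncation, $x\sim N(0,\kappa G^{-1})$ and $O\sim N(0,(1+\kappa)G^{-1})$. Each is a Gaussian multiple of $\mathbf 1$ plus a vector whose maximum norm tends to zero in probability. So $\mathbb P(O>0)\to1/2$, and $\|x\|_\infty=O_P(1)$ also after conditioning.

Put $g_j=-b'(o_j^*)>0$ and $s=\sum_jg_j$. By (10) and Example B.1,

$$
o_j^*=x_j+s+g_j/k,\qquad(\widehat\beta_B-\beta)_j=x_j-\kappa(o_j^*-x_j)\le\|x\|_\infty-\kappa s. \tag{20}
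$$

Fix $a>0$. If $s\le a$ and $\|x\|_\infty\le a$, then $o_j^*\le3a$ for all $j$, and so $s\ge-kb'(3a)$. This is impossible for large $k$. Hence $s\to\infty$ in probability, and $\max_j(\widehat\beta_B-\beta)_j\to-\infty$. The Wald variances are at most $V_{jj}=\kappa(1+\kappa)(1+1/k)$, which proves part 1.

For the logarithmic barrier, (20) gives $s\ge k/\{\|x\|_\infty+(1+1/k)s\}$. Thus $s\ge(1-o_P(1))\sqrt k$, and the mean squared error of the first coordinate is at least $(1-o(1))\kappa^2k$. Finally, $\operatorname{tr}(LV)=V_{11}$ and $\lambda_{\max}(L\Delta)=\Delta_{11}=\kappa^2(1+1/k)$. ∎

## Appendix B. The conditional model: examples

**Example B.1 (LASSO on a randomized response).** If the columns of $X$ are in general position, the LASSO solution is unique and its active columns are linearly independent (Tibshirani, 2013). Fix $(\mathrm E,z)$, write $A=X_{\mathrm E}^\top X_{\mathrm E}$, and let

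$$
Y=A^{-1}X_{\mathrm E}^\top\mathbf y,\qquad O=\operatorname{diag}(z)A^{-1}\{X_{\mathrm E}^\top(\mathbf y+\zeta)-\lambda z\}.
$$

The query returns $(\mathrm E,z)$ exactly when $O>0$ and the inactive subgradient constraints hold. Those constraints involve only the components of $\mathbf y$ and $\zeta$ orthogonal to $X_{\mathrm E}$. These components are independent of $(Y,O)$, and their law does not involve $\beta$. So they may be conditioned on or not, and an estimate that uses them is a randomized estimate in the sense of Theorem 2.

Since $X_{\mathrm E}^\top\zeta=-AY+A\operatorname{diag}(z)O+\lambda z$, model (3) holds with $K$ the positive orthant and

$$
\Sigma=\sigma^2A^{-1},\quad P=-A,\quad Q=A\operatorname{diag}(z),\quad r=\lambda z,\quad\Omega=\sigma^2\kappa^{-1}A .
$$

Consequently,

$$
G=\kappa\sigma^{-2}\operatorname{diag}(z)A\operatorname{diag}(z),\quad N=-\kappa\operatorname{diag}(z),\quad V=(1+\kappa)\Sigma,\quad\Delta=\kappa\Sigma .
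$$

With $x=G^{-1}c(Y)=\operatorname{diag}(z)(Y-\lambda A^{-1}z)$, we have $T(Y,o)=Y+\kappa\operatorname{diag}(z)(x-o)$. This gives $\widetilde\beta=A^{-1}X_{\mathrm E}^\top(\mathbf y-\kappa\zeta)$ and, by (10), formula (1).

**Example B.2 (The other queries of PT).** For the randomized LASSO with any $\Omega$ and any ridge term, and for marginal screening, $K$ is an orthant. For SLOPE, $K=\{o_1>\dots>o_k>0\}$. Each region is cut out by $k$ independent linear constraints, so Algorithm 1 applies.

For the LASSO with $\Omega=\eta^2I$ and ridge parameter $\epsilon\ge0$, targeting the selected model,

$$
N=-\eta^{-2}\,\Sigma\,(X_{\mathrm E}^\top XX^\top X_{\mathrm E}+\epsilon X_{\mathrm E}^\top X_{\mathrm E})\operatorname{diag}(z).
$$

This matrix is invertible. Hence $\widehat\beta^{\rm ent}$ is minimax for $L=\Delta^{-1}$, and $\widehat\beta^{\rm mle}$ is minimax for $L=V^{-1}$.

## Appendix C. Asymptotic consequences

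In the asymptotic setting of PT, model (3) holds for the statistic multiplied by $\sqrt n$, with parameter $\sqrt n\beta_n$ and fixed matrices. They consider sequences $\sqrt n\beta_n=\bar b_n\beta$ with $\bar b_n\to\infty$ and $\bar b_n=O(\sqrt n)$. Under their condition on selection probabilities, the proof of their Theorem 8 gives

$$
n\,\mathbb E\|\widehat\beta_n-\beta_n\|_2^2=o(\bar b_n^2).
$$

For the same estimate, with the barrier of PT on $m$ constraints, Theorem 3 gives

$$
\sup_{\beta_n}\ n\,\mathbb E\|\widehat\beta_n-\beta_n\|_2^2\le\operatorname{tr}V+(k+m)\lambda_{\max}(\Delta)\le(d+k+m)\lambda_{\max}(V)
$$

for every $n$, with no condition on selection probabilities. The dimensions and matrices may vary with $n$, and consistency is uniform whenever $(d+k+m)\lambda_{\max}(V)=o(n)$. Under the hypothesis of Theorem 2, the corresponding supremum is at least $\operatorname{tr}V$ for every estimate, so the rate $n^{-1/2}$ is optimal.
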